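# A Sharp Inverse-Cube Law for Per-Flow Backlog Bounds at an Aggregate FIFO Server with $k$ Token Buckets per Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus (NC) yields per-flow backlog bounds at a FIFO server through a family of residual service curves. Wildberger, Hamscher and Schmitt minimized these bounds for piecewise-linear arrival curves, where earlier results covered only token buckets. In this paper, we determine how much the additional segments can gain. We consider a single fluid FIFO server with utilization $u<1$, concave arrival curves and a convex service curve, all piecewise linear. Each of the $n$ flows is assigned $k$ token buckets, chosen with knowledge of all curves, and this one assignment is used for all $n$ backlog bounds. We first show that $n+1$ buckets per flow preserve every bound and that $n$ may not. One bucket can lose an unbounded factor, whereas two lose at most a factor of two. For rate-latency servers and $k\ge4$, we then prove that the worst-case relative loss lies between $\frac{9(1-u)}{16(k+4)^3}$ and $\frac{9(1-u)}{16(k-3)^3}$. At such a server with 80% utilization, no number of segments improves on four well-chosen buckets by more than 5%. Finally, over all convex service curves, the worst-case relative loss is $(9/16+o(1))\,k^{-3}$.

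## 1 Introduction

When flows keep their data in separate queues but are served in First-In First-Out (FIFO) order, every queue needs its own backlog bound. Network Calculus (NC) [1,4] provides such bounds through residual service curves with a free parameter $\theta$ [3]. Wildberger, Hamscher and Schmitt [8] optimized this parameter for piecewise-linear (PWL) curves and evaluated flows with two and four segments. Earlier, Cholvi et al. [2] had derived exact output bounds for PWL concave flows at a constant-rate server.

This raises the question of how far the bounds can be improved by adding segments. A buffer has to hold whatever the policers admit, and each segment takes one token bucket to enforce. For a *shared* buffer, a standard separation argument shows that one bucket per flow suffices: take the tangents at the time scale where the aggregate backlog peaks. With *per-flow* buffers, each flow of interest (foi) has its own critical time scale. The buckets of one flow must then suit the time scales of all the others.

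The benefit of several buckets has been studied on video traces by Wrege et al. [9]. Liebeherr and Wrege [5] give algorithms for fitting buckets to a trace, and Modani et al. [6] select the parameters of a single bucket under a delay constraint. In approximation theory, $k$ tangents approximate a concave function on a bounded range of arguments and slopes with an error of order $k^{-2}$; see Rote [7], whose type of two-tangent estimate we also use. We know of no earlier worst-case result on the number of buckets needed for per-flow FIFO backlogs. The correct order turns out to be $k^{-3}$, uniformly in the number of flows and in their rates and time scales. The reason is that the flows draw on a common budget when their time scales deviate from that of the aggregate.

For a single FIFO server with PWL concave arrival curves, a PWL convex service curve and utilization $u<1$, our contributions are as follows:

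- In Section 4, we show that preserving all $n$ bounds takes exactly $n+1$ buckets per flow in the worst case. We also treat one and two buckets.
- In Section 5, we construct systems in which every choice of $k$ buckets per flow has a relative loss of at least $9(1-u)/(16(k+4)^3)$.
- In Section 6, we prove that both the exponent and the constant are asymptotically optimal. The upper bound is explicit for rate-latency servers and equals $(9/16+o(1))k^{-3}$ over all convex service curves.

## 2 Network Calculus Background

We use the fluid model of [1,4].

**Definition 1 (Arrival and Service Curves).** A cumulative arrival process $A$ has *arrival curve* $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$. A server with departure process $D$ offers the *service curve* $\beta$ if $D(t)\ge\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}$ for all $t$.

A *token bucket* is a curve $b+rt$ with $b,r\ge0$. A *PWL concave* curve is a minimum of finitely many token buckets. A *PWL convex* curve is a maximum of finitely many *rate-latency* curves $R[t-T]^+$. We set $\alpha(0):=\alpha(0^+)$, which changes none of the quantities below.

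A *tangent* of $\alpha$ at $x$ is an affine function that lies above $\alpha$ on $[0,\infty)$ and touches it at $x$. Every tangent is a token bucket.

**Definition 2 (Deviations).** We write
$$v(f,g)=\sup_{t\ge0}\{f(t)-g(t)\},\qquad h(f,g)=\inf\{d\ge0: f(t)\le g(t+d)\text{ for all }t\ge0\}.$$

**Theorem 3 (FIFO Backlog Bound [3,4]).** *Let a FIFO server offer $\beta$ to flows with arrival curves $\alpha_1,\dots,\alpha_n$, and let $\alpha_{-i}=\sum_{j\ne i}\alpha_j$. For $\theta\ge0$, define $\beta^i_\theta(t)=[\beta(t)-\alpha_{-i}(t-\theta)]^+$ if $t>\theta$, and $\beta^i_\theta(t)=0$ otherwise. Then the backlog of flow $i$ is at most $v(\alpha_i,\beta^i_\theta)$.*

## 3 System Model

A *system* consists of $n\ge2$ PWL concave arrival curves and a PWL convex service curve $\beta$. Its *utilization* $u$ is the sum of the long-term arrival rates divided by the long-term rate of $\beta$. The minimal backlog bound studied in [8] is
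$$q_i=\inf_{\theta\ge0}v(\alpha_i,\beta^i_\theta).$$
Throughout, we assume that $u<1$ and that $q_i>0$ for all $i$. We write $\alpha=\sum_i\alpha_i$, $Q=v(\alpha,\beta)$ and $h=h(\alpha,\beta)$.

**Definition 4 (Description and Loss).** A *$k$-description* of a system assigns to each flow a curve $\hat\alpha_i\ge\alpha_i$ that is a minimum of at most $k$ token buckets. Quantities computed from these curves carry a hat. The *loss* of the description is
$$\max_i\ \hat q_i/q_i-1 .$$
Let $L(k)$ be the supremum, over all systems, of the infimum of the loss over all $k$-descriptions. Let $L_u(k)$ be the same supremum over systems with a rate-latency service curve and utilization $u$.

The choice of buckets may depend on the whole system. A description need not retain the long-term rates, although one further bucket per flow would do so. We always have $\hat q_i\ge q_i$.

To estimate the backlog bounds, we define
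$$F_i(x,\theta)=\alpha_{-i}(x)+\alpha_i(x+\theta)-\beta(x+\theta),\qquad g_i(\theta)=\sup_{x\ge0}F_i(x,\theta).$$

**Lemma 5.** *For every $\theta\ge0$,*
$$\min\{\alpha_i(\theta),g_i(\theta)\}\ \le\ q_i\ \le\ \max\{\alpha_i(\theta),g_i(\theta)\}. \tag{1}$$
*This does not require $u<1$, so it also applies to every description.*

All lemmas are proved in the Appendix.

## 4 Derivation of the Number of Buckets for Exact Backlog Bounds

In this section, we identify the tangents on which $q_i$ depends. As in [8], the best $\theta$ balances the two terms in Eq. (1).

**Lemma 6.** *There is an $x^*\ge0$ with $\alpha(x^*)=\beta(x^*+h)$. For each $i$, there is a $\theta_i$ with $q_i=\alpha_i(\theta_i)=g_i(\theta_i)$. Moreover,*
$$(1-q_i/Q)\,h\le\theta_i\le h,\qquad \tfrac12\alpha_i(h)\le q_i\le \min\{\alpha_i(h),Q\},\qquad \sum_i q_i\le\alpha(h)\le2Q .$$

Let $x_i$ maximize the concave function $F_i(\cdot,\theta_i)$, and let $t_i=x_i+\theta_i$. By the optimality condition, we can choose tangents $\ell_{ij}$ of $\alpha_j$ at $x_i$ for $j\ne i$, and a tangent $\ell_{ii}$ of $\alpha_i$ at $t_i$, whose slopes sum to a subgradient $R_i$ of $\beta$ at $t_i$. (If $x_i=0$, we may have to steepen the tangent of one cross flow.)

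Let $p_i$ be the slope of $\ell_{ii}$. The two *private buckets* of flow $i$ are $\ell_{ii}$ and a tangent of $\alpha_i$ at $\theta_i$. The next lemma converts an error in the cross traffic into a relative loss.

**Lemma 7.** *(a) It holds that $q_i+(R_i-p_i)\theta_i\ge\max\{Q,R_ih\}$.*

*(b) Let $\varepsilon\ge0$. If $\hat\alpha_i$ includes the private buckets of flow $i$ and*
$$\hat\alpha_{-i}\le\sum_{j\ne i}\ell_{ij}+\varepsilon R_ih, \tag{2}$$
*then $\hat q_i\le(1+\varepsilon)q_i$.*

For the lower bounds, we use a family of systems with flows $0,1,\dots,m$. Its parameters are

- rates $\lambda_1>\dots>\lambda_m>0$ with sum $1$,
- lengths $s_1,\dots,s_m>0$ with sum $U\le1/(1+\lambda_1)$,
- a service rate $R\ge1$ and a slope $\lambda_0\in[\lambda_1,R]$.

Partition $[0,U]$, from left to right, into intervals $J_m,\dots,J_1$ of lengths $s_m,\dots,s_1$, and let $y_i$ be the midpoint of $J_i$. Let $\varphi$ be the convex function that vanishes on $(-\infty,0]$, has slope $\lambda_i$ on $J_i$, and has slope $\lambda_0$ on $[U,1]$. We set
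$$\beta(t)=Rt,\qquad \alpha_0(t)=R+(R-1)t-\varphi(1-t),\qquad \alpha_i(t)=\lambda_i\min\{t,1\}\quad(i\ge1). \tag{3}$$
The utilization is $u=1-1/R$. Each flow $i\ge1$ is sensitive to a different segment of $\alpha_0$.

**Lemma 8.** *In the system (3), let $i\ge1$ and $0\le e\le\varphi(y_i)$. If $\hat\alpha_0(1-y_i)\ge\alpha_0(1-y_i)+e$, then*
$$\frac{\hat q_i}{q_i}\ge1+\frac{e}{R+\lambda_1U}.$$

**Theorem 9.** *Every system with $n$ flows has an $(n+1)$-description of loss zero. For every $n\ge2$, some system with $n$ flows and a constant-rate server has no $n$-description of loss zero.*

*Proof.* Give flow $j$ its two private buckets and the $n-1$ tangents $\ell_{ij}$, $i\ne j$. Then Lem. 7(b) applies to every flow with $\varepsilon=0$.

For the second claim, take (3) with $m=n-1$, $R=\lambda_0=2$ and $U=1/4$. The curve $\alpha_0$ has $n+1$ segments. If $\hat\alpha_0$ touches $\alpha_0$ in the interior of a segment, the line through that segment is one of its buckets. We show that loss zero forces this for every segment. For the $m$ middle segments, it follows from Lem. 8.

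For the first and last segments, we take flow $0$ as the foi. Here,
$$F_0(x,\theta)=2-\theta-[x-1]^+-\varphi(1-x-\theta),$$
so $g_0(\theta)=F_0(1,\theta)=2-\theta$. The balance equation is $2\theta_0=\varphi(1-\theta_0)$, which gives $0<\theta_0\le1/2$. Thus $\theta_0$ is interior to the first segment $[0,3/4]$, and $1+\theta_0$ is interior to the last one.

*Case I* ($\hat\alpha_0(\theta_0)>\alpha_0(\theta_0)$): For $\theta$ slightly below $\theta_0$, both $\hat\alpha_0(\theta)$ and $\hat F_0(1,\theta)\ge2-\theta$ exceed $q_0$.

*Case II* ($\hat\alpha_0(1+\theta_0)>\alpha_0(1+\theta_0)$): For $\theta$ slightly above $\theta_0$, both $\hat\alpha_0(\theta)\ge\alpha_0(\theta)$ and $\hat F_0(1,\theta)$ exceed $q_0$.

In either case, Eq. (1) gives $\hat q_0>q_0$. Hence a description of loss zero needs all $n+1$ segments. ∎

Next, we consider the smallest descriptions.

**Theorem 10.** *It holds that $L(1)=\infty$, already for two flows at a constant-rate server. Every system has a $2$-description with*
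$$\hat q_i\le\frac{q_i}{\max\{1/2,\ 1-q_i/Q\}}\quad\text{for all }i.$$

*Proof.* For $M\ge1$, let $\beta(t)=t$, $\alpha_1(t)=\min\{t/M,1\}$ and $\alpha_2(t)=\min\{t,M^2\}$. Then $Q=h=1$, so $q_1\le1/M$ and $q_2\le1$. Consider a description $\hat\alpha_i(t)=b_i+r_it$, for which Eq. (1) gives $\hat q_i\ge b_i$.

- If $r_1\le1/(2M)$, then $b_1\ge1/2$.
- If $r_2\le1-1/(2M)$, then $b_2\ge M/2$.
- Otherwise $r_1>0$ and $r_1+r_2>1$, so $\hat q_1=\infty$ by Eq. (1).

The loss is therefore at least $M/2-1$.

For two buckets, note that $x^*$ maximizes $\alpha(x)-\beta(x+h)$. Choose tangents of the $\alpha_j$ at $x^*$ whose slopes sum to a subgradient of $\beta$ at $x^*+h$. Give each flow this tangent and a tangent at $h$. Then $\hat\alpha(x)\le\beta(x+h)$ for all $x$, and so
$$\hat g_i(h)\le\sup_x\{\hat\alpha_i(x+h)-\hat\alpha_i(x)\}\le\hat\alpha_i(h)=\alpha_i(h).$$
By Eq. (1), $\hat q_i\le\alpha_i(h)$. Lem. 6 and concavity give both $q_i\ge\alpha_i(h)/2$ and $q_i=\alpha_i(\theta_i)\ge(1-q_i/Q)\alpha_i(h)$. ∎

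## 5 A Lower Bound on the Loss with $k$ Buckets

We now tune the system (3) so that missing any of its $m$ middle segments is equally costly.

**Theorem 11.** *For every $k\ge1$ and $u\in[0,1)$, there is a system with $k+2$ flows, a constant-rate server and utilization $u$ in which every $k$-description has loss at least*
$$\frac{9(1-u)}{16(k+4)^3}.$$

*Proof.* Let $m=k+1$, $R=1/(1-u)$ and $W=\sum_{i=1}^m\sqrt{i-1/2}$. Define
$$d_i=\frac1{W\sqrt{i-1/2}},\qquad \lambda_i=\frac{d_i}2+\sum_{l>i}d_l,\qquad U=\frac1{1+\lambda_1},\qquad s_i=\frac{U\sqrt{i-1/2}}W,$$
and $\lambda_0=\lambda_1$. These parameters are admissible, since $\sum_{i\ge1}\lambda_i=\sum_l(l-1/2)d_l=1$ and $\sum_is_i=U$.

On the interval $1-J_i$, the curve $\alpha_0$ has slope $R-1+\lambda_i$. The $m$ open intervals of lengths $d_i$ centered at these slopes are disjoint. As $\hat\alpha_0$ has at most $m-1$ buckets, there is an $i$ such that every bucket rate differs from $R-1+\lambda_i$ by at least $d_i/2$.

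Each bucket lies above $\alpha_0$ at both ends of $1-J_i$. At the midpoint, it therefore exceeds $\alpha_0$ by at least
$$e=\frac{d_i}2\cdot\frac{s_i}2=\frac U{4W^2}.$$
Since $\varphi(y_i)\ge\lambda_is_i/2\ge e$, Lem. 8 shows that the loss is at least
$$\frac e{R(1+\lambda_1U)}=\frac{1-u}{4W^2(1+2\lambda_1)}.$$

Comparison with integrals, using the concavity of $x^{1/2}$ and the convexity of $x^{-1/2}$, gives
$$\tfrac23m^{3/2}\le W\le\tfrac23(m+\tfrac12)^{3/2},\qquad \lambda_1\le\sum_ld_l\le\frac{2\sqrt m}W\le\frac3m .$$
Consequently,
$$4W^2(1+2\lambda_1)\le\tfrac{16}9(m+\tfrac12)^3(1+\tfrac6m)\le\tfrac{16}9(m+3)^3. \qquad∎$$

**Remark 12.** No other method of analysis can avoid the losses in Thms. 9–11. At a server of constant rate $R$, a scenario in the spirit of [2] produces a backlog of at least $\min\{\hat\alpha_i(\theta),\hat F_i(x,\theta)\}$.

Let the cross flows be greedy on $[0,x]$. Let flow $i$ send $\hat\alpha_i(s)$ in the last $s$ time units of $[0,x+\theta]$, for every $s$. If none of its data from after time $x$ has left by time $x+\theta$, its backlog is at least $\hat\alpha_i(\theta)$. Otherwise, FIFO order implies that all the cross traffic has left. Flow $i$ has then received at most $R(x+\theta)-\hat\alpha_{-i}(x)$ service, so its backlog is at least $\hat F_i(x,\theta)$.

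**Remark 13.** The order $k^{-3}$ also applies to the total memory $\sum_iq_i$. Use the same construction with $m=2k$ and $R=1$, so that $\sum_iq_i\le2Q=2$ and $e\ge1/(8m^3)$. At least $k$ of the slope intervals now contain no bucket rate. By the proof of Lem. 8, each corresponding bound grows by at least $\lambda_ie/2$. Since $\lambda_i\ge(m-i+1/2)/m^2$, any $k$ of the rates sum to at least $1/8$. The total thus grows by a fraction of at least $e/32=\Omega(k^{-3})$.

## 6 Construction of Descriptions with Asymptotically Minimal Loss

In the following, we match Thm. 11 from above. To avoid ties at breakpoints, we work with smoothed curves.

A *smooth system* is defined like a system, except that each $\alpha_j$ is non-negative, continuous, strictly increasing, strictly concave, continuously differentiable on $(0,\infty)$, and satisfies $\alpha_j'(0^+)=\infty$. In a smooth system, $x^*$ and all $x_i$ are positive. So are all $\theta_i$, because $g_i(0)=Q>\alpha(0)$. Lemmas 5–7 hold with the same proofs.

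**Lemma 14.** *Fix $\beta$, $u$, $k$ and $\varepsilon$. Suppose that every smooth system with this service curve and utilization has a $k$-description meeting the hypotheses of Lem. 7(b) for all flows. Then every PWL system with this service curve and utilization has a $k$-description of loss at most $\varepsilon$.*

From now on, the system is smooth. Let $r_i=\alpha_i'(x^*)$ and $R^*=\sum_ir_i$, which is a subgradient of $\beta$ at $x^*+h$. The key observation is that the displacement of $x_i$ from $x^*$ is limited by flow $i$'s own share of the aggregate.

**Lemma 15.** *For every $i$, it holds that $x^*\le t_i\le x^*+h$, $|x_i-x^*|\le h$ and $R_i\le R^*$. Furthermore,*
$$\alpha_{-i}'(x_i)-\alpha_{-i}'(x^*)\le r_i-p_i, \tag{4}$$
$$\alpha_{-i}(x_i)-\alpha_{-i}(x^*)\le\min\{\alpha_i(x^*),q_i\}. \tag{5}$$

We replace the tangent at $x_i$ by two tangents at nearby points, which we select in one sweep.

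**Lemma 16.** *Let $f$ be concave, non-decreasing and differentiable on $(0,\infty)$, with tangent $\tau_x$ at $x$. If $0<a\le x\le b$, then $\min\{\tau_a,\tau_b\}\le\tau_x+c_f(a,b)$ everywhere, where*
$$c_f(a,b)=\min\left\{\tfrac14(b-a)\big(f'(a)-f'(b)\big),\ f(b)-f(a)\right\}.$$

**Lemma 17 (Sweep).** *Let finitely many points $x_i\in[z,z']$, continuous costs $c_i(a,b)$ and a threshold $e>0$ be given. There are nodes $z=z_0<\dots<z_N=z'$ whose cells $[a,b]=[z_{l-1},z_l]$ satisfy:*

1. *If $a<x_i<b$, then $c_i(a,b)\le e$.*
2. *Each cell except possibly the last has a* witness*, that is, an index $i$ with $a<x_i\le b$ and $c_i(a,b)\ge e$.*

We fix one witness for each cell but the last. Different cells have different witnesses.

To count cells, let $S_K=\sum_{l=1}^K\sqrt l\ge\frac23K^{3/2}$. If $d_l,s_l\ge0$ and $d_ls_l\ge4e$ for $l=1,\dots,K$, the Cauchy–Schwarz inequality gives
$$\tfrac{16}9\,eK^3\le4eS_K^2\le\Big(\sum_{l=1}^Kl\,d_l\Big)\Big(\sum_{l=1}^Ks_l\Big). \tag{6}$$

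### 6.1 Rate-Latency Service Curves

**Theorem 18.** *Let $k\ge4$. Every system with a rate-latency service curve and utilization $u<1$ has a $k$-description of loss at most $(1-u)/(4S_{k-3}^2)$. Hence,*
$$\frac{9(1-u)}{16(k+4)^3}\ \le\ L_u(k)\ \le\ \frac{9(1-u)}{16(k-3)^3}.$$

*Proof.* The lower bound is Thm. 11. For the upper bound, Lem. 14 lets us assume that the system is smooth. Let $K=k-3$, and let $R$ be the service rate.

Both $\beta(x^*+h)=\alpha(x^*)$ and $\beta(t_i)=\alpha_{-i}(x_i)+\alpha_i(t_i)-\alpha_i(\theta_i)$ are positive, so $R_i=R^*=R$. If $x_i\ge x^*$, then $t_i>x^*$, and strict concavity would give $R_i<R^*$. Thus $x^*-h\le x_i<x^*$ for all $i$.

For each flow $j$, define
$$\mu_j=\sum_{i\ne j}\big(\alpha_j'(x_i)-r_j\big)>0,\qquad e_j=\frac{h\mu_j}{4S_K^2}.$$
The slope $p_i$ is at least the long-term rate of flow $i$. Summing Eq. (4) over $i$ therefore gives
$$\sum_j\mu_j\le\sum_i(r_i-p_i)\le(1-u)R. \tag{7}$$

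For a fixed $j$, apply Lem. 17 to the points $x_i$, $i\ne j$, on $[\min_{i\ne j}x_i,\,x^*]$, with cost $c_{\alpha_j}$ and threshold $e_j$. We claim that $N\le K$.

Suppose that $N>K$. For $l\le K$, let $d_l=\alpha_j'(z_{l-1})-\alpha_j'(z_l)$ and $s_l=z_l-z_{l-1}$. Cell $l$ has a witness $i_l$, so $d_ls_l\ge4e_j$. Let $i_0\ne j$ be a flow with $x_{i_0}=z_0$. Since $x_{i_l}\le z_l$ and $z_K<x^*$,
$$\alpha_j'(x_{i_l})-r_j>d_{l+1}+\dots+d_K\qquad(0\le l<K).$$
The flows $i_l$ are distinct, so summing gives $\sum_ll\,d_l<\mu_j$. Also $\sum_ls_l\le h$. Eq. (6) now yields $4e_jS_K^2<h\mu_j$, which contradicts the definition of $e_j$.

Give flow $j$ its tangents at its at most $K+1$ nodes, together with its two private buckets. This is a $k$-description. By Lems. 16 and 17, $\hat\alpha_j\le\ell_{ij}+e_j$ for every $i\ne j$; if $x_i$ is itself a node, there is no error. By Eq. (7), Eq. (2) holds for every flow with $\varepsilon=(1-u)/(4S_K^2)$. ∎

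Table 1 evaluates the guarantee. Its last row uses the utilization of the experiments in [8].

| Buckets per flow | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| Loss for any $u<1$ [%] | 25 | 4.3 | 1.5 | 0.67 |
| Loss for $u=0.8$ [%] | 5 | 0.86 | 0.30 | 0.14 |

*Table 1: Upper bounds on the loss at a rate-latency server, for any number of flows and segments.*

### 6.2 Convex Service Curves

For a general convex $\beta$, the points $x_i$ can lie on both sides of $x^*$, and the rates $R_i$ can differ widely. We show that the same constant governs each side and that, to first order, only one side matters in any given system.

Let $Y=\min\{\alpha(x^*),2Q\}$. The following lemma takes the place of Eq. (7).

**Lemma 19.** *Let $C_0,\dots,C_{K+1}$ be cells with witnesses that lie on one side of $x^*$, listed in the direction towards $x^*$.*

1. *On the left side, let $d_l$ be the decrease of $\alpha'$ across $C_{l+1}$. Then $\sum_{l=1}^Kl\,d_l\le R^*$.*
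2. *On the right side, let $d_l$ be the increase of $\alpha$ across $C_{l+1}$. Then $\sum_{l=1}^Kl\,d_l\le Y$.*

**Theorem 20.** *Over all systems with a PWL convex service curve and $u<1$,*
$$\lim_{k\to\infty}k^3L(k)=\frac9{16}.$$

*Proof.* The lower bound is Thm. 11 with $u=0$. For the upper bound, fix a smooth system, $\varepsilon\in(0,1)$ and $\eta\in(0,1/2]$. All implied constants below are absolute.

Apply Lem. 17 once, to all points $x_i$ on $[\min_ix_i,\max_ix_i]$, with costs $c_i=c_{\alpha_{-i}}/(R_ih)$ and threshold $\varepsilon$. Give every flow its tangents at all nodes and its private buckets. Then $\hat\alpha_{-i}$ lies below the tangent of $\alpha_{-i}$ at each node. By Lem. 16, this $(N+3)$-description satisfies Eq. (2) for all flows. It remains to bound $N$.

A cell $[a,b]$ with witness $i$ satisfies
$$(b-a)\big(\alpha'(a)-\alpha'(b)\big)\ge4\varepsilon R_ih,\qquad \alpha(b)-\alpha(a)\ge\varepsilon R_ih. \tag{8}$$
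Call flow $i$ *light* if $q_i\le\eta Q$ and $r_i\le\eta R^*$. By Lem. 6, at most $3/\eta$ flows are not light. For a light flow, Lems. 6 and 7(a) give
$$\theta_i\ge(1-\eta)h,\qquad R_i\ge(1-\eta)Q/h. \tag{9}$$

We set aside the last cell, the cell with $x^*$ in its interior, if any, and the cells whose witness is not light. These are $O(1/\eta)$ cells. Each remaining cell is a *left* or a *right* cell, according to its side of $x^*$.

*Left cells.* Let $i_L$ be the witness of the leftmost left cell, and let $W_L=x^*-x_{i_L}\le h$. Every left witness has
$$R_i\ge\alpha_{-i}'(x^*)\ge(1-\eta)R^*. \tag{10}$$
List the left cells as in Lem. 19, and let $s_l$ be the length of $C_{l+1}$. Then $\sum_ls_l\le W_L$, and Eq. (8) gives $d_ls_l\ge4\varepsilon(1-\eta)R^*h$. By Lem. 19 and Eq. (6), the number of left cells is at most
$$2+\Big(\frac9{16\varepsilon}\cdot\frac1{1-\eta}\cdot\frac{W_L}h\Big)^{1/3}. \tag{11}$$

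*Right cells.* Let $i_R$ be the witness of the rightmost right cell, and let
$$W_R=Y\Big(\frac1{R_{i_R}}-\frac1{R^*}\Big).$$
For $i=i_R$, the convexity of $\beta$ gives
$$R_it_i\ge\beta(t_i)=\alpha_{-i}(x_i)+\alpha_i(t_i)-q_i\ge\alpha(x^*)-q_i .$$
With Lem. 15 and Eq. (9), this yields $\alpha(x^*)/R_i\le x^*+h+\eta h/(1-\eta)$. Concavity gives $\alpha(x^*)/R^*\ge x^*$. Hence $W_R\le h/(1-\eta)$.

Before counting, we set aside a few more cells, so that $R_i$ is close to $\alpha'$ on the others. All right cells lie in $[x^*,x^*+h]$, where $\alpha$ grows by at most $\alpha(h)\le2Q$. By Eq. (8), every right witness thus has $R_i\le2Q/(\varepsilon h)$.

Set aside the rightmost right cell and the two leftmost ones, and let $i',i''$ be the witnesses of the latter two. For $x$ in any remaining right cell,
$$\frac Q{2h}\le R_{i_R}\le\alpha'(x)\le\alpha_{-i'}'(x_{i'})+\alpha_{-i''}'(x_{i''})\le\frac{4Q}{\varepsilon h}.$$
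Cover this range by $O(\eta^{-1}\log(8/\varepsilon))$ consecutive bands $[\rho,(1+\eta)\rho]$. Set aside the cells in whose interior $\alpha'$ crosses a band boundary. There is at most one such cell per boundary.

Within each band, also set aside the cells whose witness has $\alpha_i'(x_i)>\eta\rho$. At the leftmost of their points $x_i$, each of these flows has slope above $\eta\rho$, while $\alpha'\le(1+\eta)\rho$. So there are at most $2/\eta$ such cells per band. In total, we have set aside $O(\eta^{-2}\log(8/\varepsilon))$ cells.

A surviving right cell $[a,b]$ with witness $i$ satisfies
$$R_i\ge\alpha'(x_i)-\alpha_i'(x_i)\ge(1-\eta)\rho\ge\frac{1-\eta}{1+\eta}\,\alpha'(a).$$
For this cell, let $d=\alpha(b)-\alpha(a)$ and $s=1/\alpha'(b)-1/\alpha'(a)$. Since $d\ge(b-a)\alpha'(b)$, Eq. (8) gives
$$ds\ge\frac{(b-a)(\alpha'(a)-\alpha'(b))}{\alpha'(a)}\ge4\varepsilon h\,\frac{1-\eta}{1+\eta}.$$
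The values $s$ sum to at most $1/R_{i_R}-1/R^*$. By Lem. 19 and Eq. (6), the number of surviving right cells is at most
$$2+\Big(\frac9{16\varepsilon}\cdot\frac{1+\eta}{1-\eta}\cdot\frac{W_R}h\Big)^{1/3}. \tag{12}$$

*Only one side matters.* If a side has no cells, we set its value $W_L$ or $W_R$ to zero. Otherwise, there are two cases.

*Case I* ($R_{i_R}\ge(1-\eta)R^*$): Then $W_R\le2Q\eta/R_{i_R}\le4\eta h$, by Eq. (9).

*Case II* ($R_{i_R}<(1-\eta)R^*$): By Eq. (10), $R_{i_L}>R_{i_R}$. Both are subgradients of $\beta$, so $t_{i_L}\ge t_{i_R}\ge x^*+(1-\eta)h$, using Eq. (9). As $\theta_{i_L}\le h$, we obtain $W_L\le\eta h$.

Adding Eqs. (11) and (12) and the cells set aside, we find
$$N+3\le\big(1+O(\eta^{1/3})\big)\Big(\frac9{16\varepsilon}\Big)^{1/3}+O\big(\eta^{-2}\log(8/\varepsilon)\big).$$
With $\eta=\varepsilon^{1/7}$, the right side is $(1+o(1))(9/(16\varepsilon))^{1/3}$ as $\varepsilon\to0$, uniformly over all smooth systems. For any $c>9/16$, the choice $\varepsilon=c/k^3$ therefore gives $N+3\le k$ for all large $k$. By Lem. 14, $L(k)\le c/k^3$. ∎

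## 7 Conclusion

We have determined how much the segments of PWL concave arrival curves can contribute to per-flow backlog bounds at a single FIFO server with a convex service curve. Exactness can require $n+1$ buckets per flow. In contrast, the worst-case loss with $k$ jointly chosen buckets is $(9/16+o(1))k^{-3}$, however many flows there are. For rate-latency servers, the loss carries the further factor $1-u$, so four or five buckets per flow are nearly exact at high load.

The exact values of $L(k)$ for small $k\ge2$ remain open. So does the corresponding question for networks, where one description must serve several servers.

## A Proofs for Section 3 (System Model)

*Proof of Lemma 5.* The distance $\alpha_i(t)-\beta^i_\theta(t)$ is at most $\alpha_i(\theta)$ for $t\le\theta$, and at most $F_i(t-\theta,\theta)$ for $t>\theta$. This gives the upper bound.

For the lower bound, consider any parameter $\theta'$. If $\theta'\ge\theta$, then $v(\alpha_i,\beta^i_{\theta'})\ge\alpha_i(\theta)$. If $\theta'<\theta$, then for every $x\ge0$ and $t=x+\theta$,
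$$\alpha_i(t)-\beta^i_{\theta'}(t)=\min\{\alpha_i(t),\ \alpha_i(t)+\alpha_{-i}(t-\theta')-\beta(t)\}\ge\min\{\alpha_i(\theta),F_i(x,\theta)\}.$$
Take the supremum over $x$. ∎

## B Proofs for Section 4 (Exact Backlog Bounds)

*Proof of Lemma 6.* Since $g_i(0)=Q\ge\alpha_i(0)$, Eq. (1) gives $q_i\le Q$, and hence $Q>0$.

Let $G(\theta)=\max_{x\ge0}\{\alpha(x)-\beta(x+\theta)\}$. This maximum and the one defining $g_i$ are attained because $u<1$. Both $G$ and $g_i$ are continuous, since all curves are uniformly continuous. The function $G$ is concave, being a partial maximum of a jointly concave function. As $G(0)=Q>0$ and $h$ is the least $\theta$ with $G(\theta)\le0$, we have $G(h)=0$. This yields $x^*$.

Next,
$$g_i(h)\le\sup_x\{\alpha_i(x+h)-\alpha_i(x)\}\le\alpha_i(h).$$
So $\alpha_i$ and $g_i$ agree at some $\theta_i\in[0,h]$. By Eq. (1), their common value is $q_i$, and thus $q_i\le\alpha_i(h)$. The lower bound on $\theta_i$ follows from
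$$q_i=g_i(\theta_i)\ge G(\theta_i)\ge(1-\theta_i/h)Q.$$

By concavity of the arrival curves and convexity of $\beta$,
$$F_i\big(\tfrac{x^*}2,\tfrac h2\big)\ge\tfrac12\big(\alpha_{-i}(x^*)+\alpha_i(x^*)+\alpha_i(h)-\beta(x^*+h)\big)=\tfrac12\alpha_i(h).$$
Also $\alpha_i(h/2)\ge\alpha_i(h)/2$, so Eq. (1) gives $q_i\ge\alpha_i(h)/2$.

Finally, $\beta(h)\le\beta(x^*+h)-\beta(x^*)=\alpha(x^*)-\beta(x^*)\le Q$. Therefore $\sum_iq_i\le\alpha(h)\le Q+\beta(h)\le2Q$. ∎

*Proof of Lemma 7.* Let $\ell(t)=\beta(t_i)+R_i(t-t_i)$, so that $\ell\le\beta$. For all $x$ and $\theta$,
$$\sum_{j\ne i}\ell_{ij}(x)+\ell_{ii}(x+\theta)-\ell(x+\theta)=q_i-(R_i-p_i)(\theta-\theta_i). \tag{13}$$
Indeed, both sides are affine, have the same slopes, and agree at $(x_i,\theta_i)$.

(a) Let $D=q_i+(R_i-p_i)\theta_i$. Eq. (13) with $\theta=0$ gives $\alpha\le\ell+D\le\beta+D$, so $Q\le D$. It also gives
$$\beta(x^*+h)=\alpha(x^*)\le\ell(x^*)+D\le\beta(x^*+h)-R_ih+D,$$
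so $R_ih\le D$.

(b) Let $\theta=(1+\varepsilon)\theta_i$. The tangent at $\theta_i$ has a non-negative intercept, so $\hat\alpha_i(\theta)\le(1+\varepsilon)q_i$. By Eqs. (2) and (13) and part (a),
$$\hat g_i(\theta)\le q_i-\varepsilon(R_i-p_i)\theta_i+\varepsilon R_ih\le(1+\varepsilon)q_i .$$
The claim follows from Eq. (1). ∎

*Proof of Lemma 8.* Substituting (3), we obtain for $y\in[0,1]$
$$F_i(1-y,\theta)=R(1-\theta)+\lambda_i\min\{\theta,y\}-\varphi(y),$$
while $F_i(x,\theta)$ decreases in $x$ for $x\ge1$.

The function $\lambda_iy-\varphi(y)$ attains its maximum $f_i$ at $y_i$, and $0\le f_i\le\lambda_1U$. Hence $g_i(\theta)=F_i(1-y_i,\theta)=R(1-\theta)+f_i$ for $\theta\ge U$. Define
$$\theta_i=\frac{R+f_i}{R+\lambda_i},\qquad \theta'=\frac{R+f_i+e}{R+\lambda_i}.$$
We have $\theta_i\ge1/(1+\lambda_1)\ge U$. We also have $\theta_i\le\theta'\le1$, because $f_i+e\le\lambda_iy_i$.

It follows that $g_i(\theta_i)=\lambda_i\theta_i=\alpha_i(\theta_i)$, so $q_i=\lambda_i\theta_i$. For the description,
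$$\hat F_i(1-y_i,\theta')\ge R(1-\theta')+f_i+e=\lambda_i\theta',\qquad \hat\alpha_i(\theta')\ge\lambda_i\theta'.$$
By Eq. (1), $\hat q_i\ge\lambda_i\theta'=q_i+\lambda_ie/(R+\lambda_i)$. Thus $\hat q_i/q_i\ge1+e/(R+f_i)$. ∎

## C Proofs for Section 6 (Construction of Descriptions)

*Proof of Lemma 14.* Given a PWL system and $\sigma\in(0,1]$, let
$$\tilde\alpha_j(t)=\frac1\sigma\int_t^{t+\sigma}\alpha_j(s)\,ds+\sigma\big(1-\exp(-\sqrt t)\big).$$
This is a smooth system with the same utilization, and $\alpha_j\le\tilde\alpha_j\le\alpha_j+O(\sigma)$ uniformly in $t$. By monotonicity and Eq. (1) at $\theta_i$, we have $q_i\le\tilde q_i\le q_i+O(\sigma)$.

The assumed description of the smooth system also describes the PWL system. The proof of Lem. 7(b) gives parameters $\vartheta_i\le(1+\varepsilon)h(\tilde\alpha,\beta)$, bounded uniformly in $\sigma$, with
$$\max\{\hat\alpha_i(\vartheta_i),\hat F_i(x,\vartheta_i)\}\le(1+\varepsilon)\tilde q_i\qquad\text{for all }x\ge0.$$

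Replace each bucket of flow $j$ by the tangent of $\alpha_j$ with the same rate, or with rate $\alpha_j'(0^+)$ if that is smaller. This only lowers the curves, and it places all bucket parameters in a compact set independent of $\sigma$. Along some sequence $\sigma\to0$, the bucket parameters and the $\vartheta_i$ converge. The inequalities pass to the limit for each $x$. By Eq. (1), the limiting $k$-description has loss at most $\varepsilon$. ∎

*Proof of Lemma 15.* Recall that $R_i=\alpha_{-i}'(x_i)+\alpha_i'(t_i)$ and $R^*=\alpha'(x^*)$ are subgradients of $\beta$ at $t_i$ and $x^*+h$, respectively.

If $t_i<x^*$, strict concavity gives $R_i>R^*$, which contradicts the convexity of $\beta$. If $t_i>x^*+h$, then $x_i>x^*$ and $R_i<R^*$, again a contradiction. Thus $x^*\le t_i\le x^*+h$, and $0\le\theta_i\le h$ gives $|x_i-x^*|\le h$.

If $t_i<x^*+h$, then $R_i\le R^*$ by convexity. If $t_i=x^*+h$, then $x_i\ge x^*$, and $R_i\le R^*$ by concavity. Eq. (4) is a rearrangement of $R_i\le R^*$.

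For Eq. (5), we use
$$\alpha_{-i}(x_i)+\alpha_i(t_i)-q_i=\beta(t_i)\le\beta(x^*+h)=\alpha(x^*).$$
The left side of Eq. (5) is therefore at most $\alpha_i(x^*)+q_i-\alpha_i(t_i)$. Since $t_i\ge\max\{x^*,\theta_i\}$, we have $\alpha_i(t_i)\ge\max\{\alpha_i(x^*),q_i\}$. ∎

*Proof of Lemma 16.* The function $\Delta=\min\{\tau_a,\tau_b\}-\tau_x$ is non-decreasing to the left of $a$ and non-increasing to the right of $b$. It thus suffices to consider $y\in[a,b]$. From $\tau_a(a)\le\tau_x(a)$ and $\tau_b(b)\le\tau_x(b)$, we get
$$\Delta(y)\le\big(f'(a)-f'(x)\big)(y-a),\qquad \Delta(y)\le\big(f'(x)-f'(b)\big)(b-y).$$
The geometric mean of the two right sides is at most $\frac14(b-a)(f'(a)-f'(b))$. As tangents are non-decreasing, we also have $\Delta(y)\le\tau_b(b)-\tau_x(a)\le f(b)-f(a)$. ∎

*Proof of Lemma 17.* Given $a=z_{l-1}<z'$, let $z_l$ be the least $b\le z'$ such that some $i$ has $a<x_i\le b$ and $c_i(a,b)\ge e$. The set of such $b$ is compact; if it is empty, let $z_l=z'$. This gives property 2. Each step other than the last passes a new point $x_i$, so the process ends.

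If $a<x_i<z_l$, then $c_i(a,b)<e$ for all $b\in[x_i,z_l)$. Property 1 follows by continuity. ∎

*Proof of Lemma 19.* On the left side, let $\psi_j(x)=\alpha_j'(x)-r_j$ and $w_j=r_j$. On the right side, let $\psi_j(x)=\alpha_j(x)-\alpha_j(x^*)$ and $w_j=\min\{\alpha_j(x^*),q_j\}$.

On the side considered, each $\psi_j$ vanishes at $x^*$ and grows with the distance from $x^*$. By Eq. (4) or Eq. (5), every witness $i$ satisfies $\sum_{j\ne i}\psi_j(x_i)\le w_i$.

Let $i_l$ be the witness of $C_l$, and let $\psi=\sum_j\psi_j$. The cells $C_{l+1},\dots,C_{K+1}$ lie between $x_{i_l}$ and $x^*$, so $\psi(x_{i_l})\ge d_l+\dots+d_K$. The witnesses are distinct, and $x_{i_0}$ is the farthest from $x^*$. Hence
$$\sum_{l=1}^Kl\,d_l\le\sum_{l=1}^K\psi(x_{i_l})\le\sum_{l=1}^Kw_{i_l}+\sum_{l=1}^K\psi_{i_l}(x_{i_0})\le\sum_{l=0}^Kw_{i_l}.$$
The last sum is at most $R^*$ on the left side. On the right side, it is at most $Y$ by Lem. 6. ∎
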